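# How many rounds does quantum matrix approximation via uniform sampling need?

Claude

*Autonomous unpublished manuscript*

## Abstract

The quantum algorithm of Thomas [Tho22], developed further by Apers and Gribling [AG23], computes a constant-precision spectral approximation of an $n\times d$ matrix with $\tilde O(\sqrt{nd})$ row queries. It processes about $\log(n/d)$ uniform samples, one after the other. We determine how far this chain can be shortened. Suppose that $P$ quantum processors query the matrix, share no entanglement, and exchange classical messages in $r$ rounds. For $d,P\le n$ and constant precision, the optimal cost ($P$ times the number of row queries per processor) is, up to polylogarithmic factors,

$$\sqrt{nP}+\sqrt{nd}\cdot\min\Big\{P^{1/2^r},\ (n/d)^{1/(2^{r+1}-2)}\Big\}.$$

The lower bound allows unbounded messages and quantum memory that persists between rounds. In particular, when $n^{\Omega(1)}\le P\le d\le n^{1-\Omega(1)}$, reaching cost $\tilde O(\sqrt{nd})$ takes $(1+o(1))\log_2\log_2 n$ rounds. The lower bound carries over to the Hessian step of interior point methods.

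## Contents

1. Introduction
2. Protocols
3. Leverage scores
4. Grover search
5. Uniform sampling in $r$ rounds
6. Lower bound
7. Application

Appendices: A. Known results; B. Proofs

## 1 Introduction

Throughout, $A\in\mathbb R^{n\times d}$ has rows $a_i^T$, and $d\le n$. For $0<\varepsilon<1$, a matrix $B$ is an *$\varepsilon$-spectral approximation* of $A$ if
$$(1-\varepsilon)A^TA\preccurlyeq B^TB\preccurlyeq(1+\varepsilon)A^TA .$$

The algorithm of [Tho22, AG23] extends quantum graph sparsification [AdW20] by turning the repeated halving of Cohen et al. [Coh+14] into a sequence of Grover searches. Each search can be shared among $P\le d$ processors at almost no loss [GR04], but the processors must pool their results before the next search starts. Alternatively, each processor can approximate its own $n/P$ rows. This takes one round and multiplies the cost by $\sqrt P$. We determine the optimal tradeoff between these extremes.

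The known lower bounds $\Omega(\sqrt{nd})$ and $\Omega(\sqrt{nP})$ do not depend on the number of rounds. Parallel query bounds [Zal99, GR04, JMdW17] allow communication after every query. The adaptivity hierarchy of [GSTW24] counts layers of queries, whereas one of our rounds may contain many sequential queries. To our knowledge, no round-dependent lower bound was known for quantum spectral approximation.

We put $L=\lceil\log_2 n\rceil+1$. The notation $\tilde O,\tilde\Omega,\tilde\Theta$ hides fixed powers of $L$, independent of $P$ and $r$. "With high probability" means with failure probability at most $n^{-10}$. The proofs of the intermediate statements are collected in Appendix B.

## 2 Protocols

A row query is the unitary $O_A:|i,y\rangle\mapsto|i,y\oplus a_i\rangle$, for a fixed binary encoding of the rows, with one extra index on which it does nothing. If rows have at most $S$ nonzero entries, a row query costs $O(S)$ queries in the model of [Tho22].

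**Definition 2.1** (Protocol). *A $(P,r)$-protocol has $P$ processors. Each has access to $O_A$ and a private quantum memory, which it keeps between rounds. The processors share a random string but no entanglement. In round $j$, each processor makes $t_j$ queries interleaved with unitaries on its own memory, then measures a message register and broadcasts the outcome. Its operations may depend on all earlier messages. The output is a function of the messages and the random string. The numbers $t_j$ are fixed in advance, and the* cost *is*
$$T=P\,(t_1+\dots+t_r).$$

Private randomness and private measurements are covered by purification. Memory, message length and computation are free. Define
$$\kappa_r=\min\Big\{P^{1/2^r},\ (n/d)^{1/(2^{r+1}-2)}\Big\}.$$

**Theorem 2.2.** *Let $1\le d,P\le n$ and $r\ge1$.*

*(i) Suppose a $(P,r)$-protocol outputs the parity of $\operatorname{rank}A$ with probability at least $2/3$ whenever all rows of $A$ lie in $\{0,e_1,\dots,e_d\}$. Then its cost is*
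$$\Omega\big(\sqrt{nP}+\kappa_r\sqrt{nd}/L^{17}\big).$$

*(ii) For $r\ge2$ and $0<\varepsilon<1$, there is a $(P,r)$-protocol that, for every $A$, outputs with probability at least $2/3$ an $\varepsilon$-spectral approximation made of $\tilde O(d/\varepsilon^2)$ rescaled rows, at cost*
$$\tilde O\big(\sqrt{nP}+\kappa_r\sqrt{nd}+\sqrt{nd}/\varepsilon\big).$$
*For $r=1$ the same holds when $\varepsilon$ is constant.*

A spectral approximation of $A$ has the same rank as $A$, so the two parts match for constant $\varepsilon$. For example, if $P\le d$ and $n\ge dP^2$, the optimal cost is $\tilde\Theta(\sqrt{nd}\,P^{1/2^r})$. We do not claim an optimal dependence on $\varepsilon$ or $S$.

**Corollary 2.3.** *Fix $a>0$ and $0<\varepsilon<1$, and let $n^a\le P\le d\le n^{1-a}$. The number of rounds necessary and sufficient for an $\varepsilon$-spectral approximation at cost $\tilde O(\sqrt{nd})$ is*
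$$\log_2\log_2 n-\log_2\log_2\log_2 n\pm O(1).$$

Indeed, in this range $n^{a/2^{r+1}}\le\kappa_r\le n^{1/2^r}$.

Both parts of the theorem use the same sequence of rates. For $1\le\kappa\le\kappa_r$ and $0\le j\le r$, set $\rho_j=\kappa^{2-2^{r-j+1}}$. Direct calculation gives
$$\rho_r=1,\qquad \frac{\rho_j^2}{\rho_{j-1}}=\kappa^2,\qquad \kappa^2\le\frac{\rho_j}{\rho_{j-1}}\le P,\qquad \rho_0\ge\Big(\frac{\kappa_r}{\kappa}\Big)^2\frac dn. \tag{1}$$
Doubly exponential schedules of this kind are familiar from parallel maximum finding [Val75] and batched bandits [PRCS16].

## 3 Leverage scores

**Definition 3.1** (Generalized leverage score). *For a matrix $B$ with $d$ columns,*
$$\tau_i^B=\sup_y\frac{\langle a_i,y\rangle^2}{\|By\|^2}\in[0,\infty],$$
*where $0/0=0$. The leverage score of row $i$ is $\tau_i=\tau_i^A$.*

This agrees with the definition by pseudoinverses in [Coh+14, Tho22]. A *$\rho$-sample* is a set $I$ containing each row index independently with probability $\rho$. We write $A_I$ for the corresponding submatrix, without rescaling. The next lemma is Theorem 1 of [Coh+14], adapted to independent sampling.

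**Lemma 3.2.** *If $I$ is a $\rho$-sample, then $\mathbb E\sum_{i=1}^n\min\{1,\tau_i^{A_I}\}\le 2d/\rho$.*

Using $\tau_i^{A_I}$ directly as an overestimate of $\tau_i$ would make $\kappa_r$ and $1/\varepsilon$ multiply in the cost. A few independent samples allow us to scale the estimate down.

**Lemma 3.3.** *Let $I_1,\dots,I_G$ be independent $\rho$-samples. With probability at least $1-de^{-G/16}$, every row satisfies*
$$\tau_i\le4\rho\max_{g}\tau_i^{A_{I_g}}.$$

Both lemmas are proved in Appendix B.

## 4 Grover search

We share a search among the processors by random partitioning, as in [GR04].

**Proposition 4.1.** *Suppose all processors know a set of at most $m$ row indices and a predicate of $(i,a_i)$ that marks at most $k$ of them. With high probability, all marked rows can be found in one round of cost $\tilde O(\sqrt{mk}+\sqrt{nP})$.*

See the proof in Appendix B. To keep row $i$ with a probability $p_i$ that depends on $a_i$, the processors read a fresh uniform $z_i\in[0,1]$ from the shared string and mark $i$ when $z_i\le p_i$, as in [Tho22]. A kept row is rescaled by $p_i^{-1/2}$.

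## 5 Uniform sampling in $r$ rounds

We prove Theorem 2.2(ii). We may assume that $n$ exceeds an absolute constant. We may also assume $r\le L$, since $\kappa_L\le2$. Take $\kappa=\kappa_r$ in (1), let $G=200L$, and let $C$ be the constant of Theorem A.2.

**Algorithm 1** ApproximateInRounds$(A,\varepsilon,r)$, for $r\ge2$

1. From the shared string, draw $G$ independent chains $I_{g,1}\subseteq\dots\subseteq I_{g,r}=\{1,\dots,n\}$, where $I_{g,j-1}$ is a $(\rho_{j-1}/\rho_j)$-sample of $I_{g,j}$.
2. *Round 1.* For each $g$, split $I_{g,1}$ evenly among the processors. Each computes a $\frac12$-spectral approximation of its share, by reading it or by Theorem A.3, whichever is cheaper. Stack the results into $B_{g,1}$.
3. *Round $j$, for $1<j<r$.* For each $g$, form $B_{g,j}$ by keeping each row $i\in I_{g,j}$ with probability $\min\{1,\,6CL\,\tau_i^{B_{g,j-1}}\}$.
4. *Round $r$.* Keep each row $i$ of $A$ with probability $\min\{1,\,6CL\varepsilon^{-2}\rho_{r-1}\max_g\tau_i^{B_{g,r-1}}\}$, and return the result.

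### 5.1 Correctness

If $B$ is a $\frac12$-spectral approximation of $A_I$, then
$$\tfrac23\tau_i^{A_I}\le\tau_i^B\le2\tau_i^{A_I}. \tag{2}$$
Enlarging $I$ can only decrease $\tau_i^{A_I}$. By induction and Theorem A.2, every $B_{g,j}$ is therefore a $\frac12$-spectral approximation of $A_{I_{g,j}}$. Lemma 3.3, Equation (2) and Theorem A.2 then show that the output is an $\varepsilon$-spectral approximation of $A$. Each of these steps succeeds with high probability.

Starting with $\varepsilon/3$ and applying Theorem A.2 once more to the output reduces it to $\tilde O(d/\varepsilon^2)$ rows, without further queries.

### 5.2 Overall query complexity

By (1) we have $\rho_jn\ge1$, so $|I_{g,j}|=\tilde O(\rho_jn)$ with high probability. By Lemma 3.2 and Markov's inequality, with probability at least $9/10$,
$$\sum_{i\in I_{g,j}}\min\{1,\tau_i^{A_{I_{g,j-1}}}\}\le 20rG\,\frac{d\rho_j}{\rho_{j-1}}\qquad\text{for all $g$ and all $j\ge2$.} \tag{3}$$

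*First round.* If $\kappa=(n/d)^{1/(2^{r+1}-2)}$, then $\rho_1n=\kappa\sqrt{nd}$, and reading the samples costs $\tilde O(\kappa\sqrt{nd}+P)$. Otherwise $P=\kappa^{2^r}=\rho_1/\rho_0$, so $\rho_1n/P\ge d$. Theorem A.3 then gives the cost $\tilde O(P\sqrt{d\rho_1n/P})=\tilde O(\kappa\sqrt{nd})$.

*Intermediate rounds.* By (2), (3) and a Chernoff bound, $\tilde O(d\rho_j/\rho_{j-1})$ rows are kept among $\tilde O(\rho_jn)$. By Proposition 4.1 and (1), the cost is $\tilde O(\kappa\sqrt{nd}+\sqrt{nP})$.

*Last round.* Since $\min\{1,xy\}\le(1+x)\min\{1,y\}$ for $x,y\ge0$, the number of kept rows is
$$\tilde O\Big(\big(1+\rho_{r-1}\varepsilon^{-2}\big)\frac d{\rho_{r-1}}\Big)=\tilde O(d\kappa^2+d/\varepsilon^2).$$
Finding them costs $\tilde O(\kappa\sqrt{nd}+\sqrt{nd}/\varepsilon+\sqrt{nP})$.

A processor stops if it exhausts its budget, so these bounds hold on every execution. The total failure probability is below $1/3$. For $r=1$ we have $\rho_1=1$, and the first round alone, run with constant precision $\varepsilon/3$, suffices. This proves Theorem 2.2(ii).

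## 6 Lower bound

We plant a set of rows in an empty column and measure how much this perturbs the protocol. The input contains many columns with the same number of ones, so the planted rows receive little query weight. We show that the squared perturbation then essentially doubles whenever the planted set doubles. It is bounded for large sets, and must therefore be tiny for a single row.

Until Section 6.4 we assume $n\ge4d$, $r\le L$ and $T\ge P$, and we fix the shared random string.

### 6.1 Hard matrices

Let $K=\lfloor\log_2(n/4d)\rfloor$ and $h=\lceil d/L\rceil-1$. Draw $A$ uniformly among the matrices with rows in $\{0,e_1,\dots,e_d\}$ that have, for each $0\le k\le K$, exactly $h$ columns with $2^k$ ones, and no other nonzero column. Since $h(K+1)<d$ and $h2^{K+1}\le n/2$, there is at least one zero column and there are at least $n/2$ zero rows.

Let $c$ be a uniformly random zero column. For a set $Z$ of zero rows, $A^Z$ denotes the matrix in which these rows are replaced by $e_c$.

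Draw a uniformly random sequence $i_1,\dots,i_{2^K}$ of distinct zero rows. The family $\mathcal Z$ consists of the sets
$$X_k=\{i_1,\dots,i_{2^k}\}\quad(0\le k\le K),\qquad Y_k=X_{k+1}\setminus X_k\quad(0\le k<K).$$
We call $X_k$ and $Y_k$ *siblings*, and $X_{k+1}$ their *parent*. The sibling of $Z$ is written $Z'$.

### 6.2 Almost additive perturbations

**Definition 6.1** (Query system). *A query system of length $\ell\ge1$ is a family of vectors $\psi^Z_s$, indexed by sets $Z$ of rows and times $0\le s\le\ell$, such that*
$$\psi_{s+1}^Z=U_s\big(\mathbb 1+(V_s-\mathbb 1)\Pi_{s,Z}\big)\psi_s^Z .$$
*Here $\Pi_{s,Z}=\sum_{i\in Z}\Pi_{s,i}$, the projectors $\Pi_{s,i}$ are mutually orthogonal for each $s$, the operators $U_s,V_s$ are unitary, and $V_s$ commutes with every $\Pi_{s,i}$. The initial vectors may depend on $Z$ and need not be normalized.*

For such a system put $\Delta_s^Z=\psi_s^Z-\psi_s^\emptyset$ and
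$$F(Z)^2=\frac12\|\Delta_\ell^Z\|^2+\frac1{2\ell}\sum_{s<\ell}\|\Delta_s^Z\|^2,\qquad q(Z)=\sum_{s<\ell}\|\Pi_{s,Z}\psi_s^Z\|^2,$$
$$\chi(Y,Z)=\sum_{s<\ell}\Big(\|\Pi_{s,Z}\Delta_s^Y\|^2+\|\Pi_{s,Y}\Delta_s^Z\|^2\Big).$$

The hybrid and adversary arguments [BBBV97, Amb02] compare two inputs. The following lemma applies the same kind of estimate to a second difference over four inputs.

**Lemma 6.2.** *Let $Y,Z$ be disjoint and $X=Y\cup Z$. Suppose that $q(W)\le Q$ and $\|\Delta_0^W\|\le\gamma$ for $W\in\{X,Y,Z\}$. Then*
$$\sqrt{F(Y)^2+F(Z)^2}\ \le\ F(X)+5\gamma+6\big(Q\,\chi(Y,Z)\big)^{1/4}.$$

See the proof in Appendix B.

### 6.3 Measure of progress

Run the protocol on $A$, and let $\sigma_j$ be the transcript of the first $j$ rounds. Given $A$, the transcript is independent of $c$ and $\mathcal Z$. For an input $M$, let $\mu_M(\sigma)$ be the probability of the transcript $\sigma$. Conditioned on $\sigma$, the joint memory is in a pure state $\Psi(M,\sigma)$, which is a product over the processors. If $\mu_{A^Z}(\sigma_j)=0$, we set $\Psi(A^Z,\sigma_j)=\Psi(A,\sigma_j)$. Define
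$$R_j(Z)=\sqrt{\frac{\mu_{A^Z}(\sigma_j)}{\mu_A(\sigma_j)}},\qquad \Phi_j(Z)=\big|\langle\Psi(A,\sigma_j),\Psi(A^Z,\sigma_j)\rangle\big|,$$
$$D_j(Z)=\big(1-R_j(Z)\big)^2+2R_j(Z)\big(1-\Phi_j(Z)\big).$$
Thus $D_0=0$. Let $\tilde\Phi_j(Z)$ be the corresponding overlap just before the measurements of round $j$, and put
$$\tilde D_j=(1-R_{j-1})^2+2R_{j-1}(1-\tilde\Phi_j).$$

Fix integers $1\le N_j\le P$. Given $(A,c,\sigma_{j-1})$, we turn round $j$ into a query system as follows.

- Divide the processors into $N_j$ groups of size at most $\lceil P/N_j\rceil$.
- Run the members of each group one after the other. Pad with idle steps, whose projectors are zero, to the common length $\ell=\lfloor2T/N_j\rfloor$.
- Let $\psi_s^Z$ be the **direct sum** of the $N_j$ unit state vectors of the groups on input $A^Z$, just before step $s+1$. For $s=\ell$, take the states just before the measurements.
- Choose phases so that each group's initial state on $A^Z$ has nonnegative inner product with its initial state on $A$.

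In each summand, $\Pi_{s,i}$ projects the active index register onto $i$, and $V_s$ is the XOR that turns the answer $0$ into $e_c$. We denote the quantities of this system by $F_j,q_j,\chi_j$. Note that $F_j\le2\sqrt{N_j}$. For $Z\in\mathcal Z\setminus\{X_K\}$ put
$$\theta_j(Z)=\frac{F_j(Z)^2}{F_j(Z)^2+F_j(Z')^2},$$
with the value $1/2$ if the denominator vanishes.

**Proposition 6.3.** *Let $\Gamma=80L^3$. With probability at least $9/10$, the following hold for all $1\le j\le r$ and all $Z\in\mathcal Z$.*

*(a) If $R_{j-1}(Z)\ge1/2$, then $q_j(Z)\le4\Gamma LT/d$.*

*(b) If $Z\ne X_K$, then $\chi_j(Z,Z')\le\dfrac{16\Gamma T|Z|}{N_jn}\big(F_j(Z)^2+F_j(Z')^2\big)$.*

*(c) If $Z=Z_0,Z_1,\dots,Z_m$ is a sequence of successive parents, then $\theta_j(Z_0)\cdots\theta_j(Z_{m-1})\le\Gamma2^{-m}$.*

*(d) $D_j(Z)\le\Gamma\tilde D_j(Z)$.*

Say that the execution has *resolution at most $\lambda$ after round $j$* if
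$$D_j(Z)\le\lambda|Z|/4\qquad\text{for all }Z\in\mathcal Z\text{ with }\lambda|Z|\le1 .$$
Informally, it notices planted rows no better than a $\lambda$-sample would.

**Proposition 6.4** (One round). *Let $\Lambda=3\cdot10^6\,\Gamma^4L^5=O(L^{17})$, and assume (a)–(d). If the resolution after round $j-1$ is at most $\lambda$, where $\lambda\ge2^{-K}$, then after round $j$ it is at most $\lambda'$ for every*
$$\lambda'\ge\Lambda\Big(N_j\lambda+\frac{T^2}{N_j\,nd}\Big).$$

Both propositions are proved in Appendix B.

### 6.4 Overall query complexity

We prove Theorem 2.2(i). Theorem A.4 gives $T=\Omega(\sqrt{nP}+\sqrt{nd})$. Put $\kappa=\kappa_r/15$. If $\kappa^2<2\Lambda$, this already proves the claim.

Otherwise $n\ge4d$ and $r\le L$. Also $T\ge P$, since the protocol makes a query. Give the protocol $A$ or $A^{X_0}$ with equal probability, and fix the shared string so that its average success probability is at least $2/3$. These two matrices have ranks of different parity. Hence the total variation distance between their full transcripts has expectation at least $1/3$, that is,
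$$\mathbb E\,\max\{0,\,1-R_r(X_0)^2\}\ge\tfrac13. \tag{4}$$

Suppose that $T^2\le\kappa^2nd/(200\Lambda^2)$. With the rates (1), set
$$\lambda_j=\frac{\rho_j}{25},\qquad N_j=\Big\lfloor\frac{\rho_j}{2\Lambda\rho_{j-1}}\Big\rfloor .$$
By (1), $1\le N_j\le P$ and $\lambda_j\ge\lambda_0\ge9d/n>2^{-K}$. Moreover,
$$\Lambda N_j\lambda_{j-1}\le\frac{\lambda_j}2,\qquad \frac{\Lambda T^2}{N_jnd}\le\frac{4\Lambda^2\rho_{j-1}}{\rho_j}\cdot\frac{\kappa^2}{200\Lambda^2}=\frac{\lambda_j}2 .$$
By Propositions 6.3 and 6.4, with probability at least $9/10$ the final resolution is at most $\lambda_r=1/25$. In that case $D_r(X_0)\le1/100$, so $R_r(X_0)\ge9/10$. The left side of (4) is then at most $0.1+0.19<1/3$, a contradiction.

Therefore $T\ge\kappa_r\sqrt{nd}/(225\Lambda)$, which completes the proof.

## 7 Application

### 7.1 A round hierarchy for a total function

On matrices with rows in $\{0,e_1,\dots,e_d\}$, the rank is the number of distinct nonzero symbols in a word of $\{0,\dots,d\}^n$. Its parity is a total function. For $n=d^3$ and $P=d$, Theorem 2.2 shows that computing it in $r$ rounds takes
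$$\tilde\Theta\big(d^{\,1+2^{-r}}\big)$$
queries per processor. For every fixed $r$, one more round of classical messages therefore saves a polynomial factor.

### 7.2 Interior point methods

For such a matrix $A$, consider the linear program
$$\text{maximize }\sum_cy_c\quad\text{subject to }Ay\le\mathbf 1,\quad -4\le y_c\le4 .$$
The Hessian of its logarithmic barrier at $y=0$ is $A^TA+\frac18\mathbb 1$. In a spectral approximation of this Hessian within factors $1\pm\frac12$, the $c$-th diagonal entry is at most $3/16$ if column $c$ is zero, and at least $9/16$ otherwise. The approximation thus reveals the rank, and Theorem 2.2(i) applies to the Hessian step of [Tho22, Section 7].

The optimal value is $4d-3\operatorname{rank}A$. The same lower bound therefore holds for every $(P,r)$-protocol that estimates the optimum of these programs within additive error $1$.

The proof uses the product form of the processors' state. We leave open whether shared entanglement or quantum messages can save rounds.

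## References

[AdW20] S. Apers and R. de Wolf. "Quantum Speedup for Graph Sparsification, Cut Approximation and Laplacian Solving". FOCS 2020.

[AG23] S. Apers and S. Gribling. *Quantum speedups for linear programming via interior point methods*. arXiv:2311.03215.

[Amb02] A. Ambainis. "Quantum lower bounds by quantum arguments". *J. Comput. Syst. Sci.* 64 (2002).

[BBBV97] C. Bennett, E. Bernstein, G. Brassard and U. Vazirani. "Strengths and weaknesses of quantum computing". *SIAM J. Comput.* 26 (1997).

[Coh+14] M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng and A. Sidford. *Uniform Sampling for Matrix Approximation*. arXiv:1408.5099.

[GR04] L. K. Grover and J. Radhakrishnan. *Quantum search for multiple items using parallel queries*. arXiv:quant-ph/0407217.

[GSTW24] U. Girish, M. Sinha, A. Tal and K. Wu. *The Power of Adaptivity in Quantum Query Algorithms*. arXiv:2311.16057.

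[JMdW17] S. Jeffery, F. Magniez and R. de Wolf. "Optimal parallel quantum query algorithms". *Algorithmica* 79 (2017).

[PRCS16] V. Perchet, P. Rigollet, S. Chassang and E. Snowberg. "Batched bandit problems". *Ann. Statist.* 44 (2016).

[SS11] D. A. Spielman and N. Srivastava. "Graph sparsification by effective resistances". *SIAM J. Comput.* 40 (2011).

[Tho22] H. Thomas. *Quantum speedup for matrix approximation via uniform sampling*. Internship report, IRIF, 2022.

[Tro12] J. A. Tropp. "User-friendly tail bounds for sums of random matrices". *Found. Comput. Math.* 12 (2012).

[Val75] L. G. Valiant. "Parallelism in comparison problems". *SIAM J. Comput.* 4 (1975).

[Zal99] C. Zalka. "Grover's quantum searching algorithm is optimal". *Phys. Rev. A* 60 (1999).

# Appendices

## A Known results

**Theorem A.1** (Matrix Chernoff bound, [Tro12]). *Let $M_1,\dots,M_G$ be independent random $d\times d$ matrices with $0\preccurlyeq M_g\preccurlyeq\mathbb 1$ and $\sum_g\mathbb EM_g\succcurlyeq\mu\mathbb 1$. Then $\sum_gM_g\succcurlyeq\frac\mu2\mathbb 1$ with probability at least $1-de^{-\mu/8}$.*

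**Theorem A.2** ([SS11]; [Coh+14, Lemma 4]). *There is a constant $C$ with the following property. Take a matrix with at most $n$ rows and leverage scores $\tau_i$. Keep its rows independently with probabilities $p_i\ge\min\{1,CL\varepsilon^{-2}\tau_i\}$, and rescale them by $p_i^{-1/2}$. With high probability the result is an $\varepsilon$-spectral approximation.*

**Theorem A.3** ([Tho22]; [AG23, Theorem 3.1]). *For constant $\varepsilon$ and $m\le n$, one processor computes with high probability an $\varepsilon$-spectral approximation of an $m\times d$ matrix, made of rescaled rows, with $\tilde O(\sqrt{md})$ row queries.*

To obtain failure probability $n^{-10}$, repeat the cited algorithm $O(L)$ times with a smaller constant $\varepsilon$, and select an output that is spectrally close to a majority of the outputs.

**Theorem A.4** ([Zal99, Amb02, GR04]). *A protocol as in Theorem 2.2(i) has cost $\Omega(\sqrt{nP}+\sqrt{nd})$.*

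On rows in $\{0,e_1\}$ the protocol computes OR, which requires $\Omega(\sqrt{n/P})$ steps of $P$ parallel queries. This gives the first term.

For the second, simulate the protocol serially and let $k=\lceil d/2\rceil$. Take the matrices that contain each of $e_1,\dots,e_k$ once and have all other rows zero. Relate each to the $k$ matrices obtained by erasing one nonzero row. Each of the latter has $n-k+1$ neighbours. On both sides, different neighbours differ from a given matrix in different rows, so the adversary bound is $\Omega(\sqrt{k(n-k+1)})=\Omega(\sqrt{nd})$.

## B Proofs

*Proof of Lemma 3.2.* We follow [Coh+14]. Let $x_i=\tau_i^{A_{I\setminus\{i\}}}\ge\tau_i^{A_I}$. By Definition 3.1, the leverage score of row $i$ within $A_{I\cup\{i\}}$ is $x_i/(1+x_i)$, read as $1$ if $x_i=\infty$. It is independent of the event $i\in I$. Since leverage scores sum to the rank,
$$d\ge\mathbb E\operatorname{rank}A_I=\rho\sum_i\mathbb E\frac{x_i}{1+x_i}\ge\frac\rho2\sum_i\mathbb E\min\{1,\tau_i^{A_I}\}.\qquad\square$$

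*Proof of Lemma 3.3.* Restrict to the row space of $A$ and change coordinates so that $A^TA=\mathbb 1$. This preserves all scores and gives $\tau_i=\|a_i\|^2$. Put $H_g=\rho^{-1}A_{I_g}^TA_{I_g}$ and $M_g=(\mathbb 1+H_g)^{-1}$.

We have $\mathbb EH_g=\mathbb 1$, and $(1+x)^{-1}\ge(3-x)/4$ for $x\ge0$. Hence $\mathbb EM_g\succcurlyeq\frac12\mathbb 1$. By Theorem A.1, $\frac1G\sum_gM_g\succcurlyeq\frac14\mathbb 1$ with the stated probability. Finally,
$$\rho\,\tau_i^{A_{I_g}}=\sup_y\frac{\langle a_i,y\rangle^2}{y^TH_gy}\ge a_i^TM_ga_i ,$$
and averaging over $g$ proves the lemma. $\square$

*Proof of Proposition 4.1.* We may assume $m,k\le n$. Using fresh shared randomness, assign each index to a uniformly random processor. By Chernoff bounds, with high probability every processor receives $O(m/P+L)$ indices, of which $O(k/P+L)$ are marked. It finds these by repeated Grover search, unmarking each row found and amplifying each search. The cost is
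$$\tilde O\Big(P\sqrt{(m/P+1)(k/P+1)}\Big)=\tilde O\big(\sqrt{mk}+\sqrt{nP}\big).\qquad\square$$

*Proof of Lemma 6.2.* Define $w_s=\Delta_s^X-\Delta_s^Y-\Delta_s^Z$ and
$$\alpha_s^2=\sum_{W\in\{X,Y,Z\}}\|\Pi_{s,W}\psi_s^W\|^2,\qquad \beta_s^2=\|\Pi_{s,Z}\Delta_s^Y\|^2+\|\Pi_{s,Y}\Delta_s^Z\|^2 .$$
By Cauchy–Schwarz, $\eta:=\sum_{s<\ell}\alpha_s\beta_s\le\sqrt{3Q\,\chi(Y,Z)}$.

Consider one step and drop the index $s$. The unitary $U$ preserves inner products, so we ignore it. The step adds $(V-\mathbb 1)\Pi_W\psi^W$ to $\Delta^W$, and this vector lies in the range of $\Pi_W$. The vectors added to $\Delta^Y$ and $\Delta^Z$ are therefore orthogonal. Hence $\langle\Delta^Y,\Delta^Z\rangle$ changes by at most
$$2\|\Pi_Y\psi^Y\|\,\|\Pi_Y\Delta^Z\|+2\|\Pi_Z\psi^Z\|\,\|\Pi_Z\Delta^Y\|\le2\alpha\beta .$$

Next put
$$u=\Pi_X\psi^X-\Pi_Y\psi^Y-\Pi_Z\psi^Z,\qquad v=\Pi_Z\Delta^Y+\Pi_Y\Delta^Z .$$
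Then $\|u\|\le\sqrt2\,\alpha$, $\|v\|=\beta$ and $\Pi_Xw=u-v$. The step adds $(V-\mathbb 1)u$ to $w$, and this vector lies in the range of $\Pi_X$. So $\|w\|^2$ increases by
$$\|Vu-v\|^2-\|u-v\|^2=2\operatorname{Re}\langle(\mathbb 1-V)u,v\rangle\le6\alpha\beta .$$

Summing over the steps gives, for every $s\le\ell$,
$$|\langle\Delta_s^Y,\Delta_s^Z\rangle|\le\gamma^2+2\eta,\qquad\|w_s\|^2\le9\gamma^2+6\eta .$$
Consequently,
$$\begin{aligned}\sqrt{\|\Delta_s^Y\|^2+\|\Delta_s^Z\|^2}&\le\|\Delta_s^X\|+\|w_s\|+\sqrt{2|\langle\Delta_s^Y,\Delta_s^Z\rangle|}\\&\le\|\Delta_s^X\|+5\gamma+(2+\sqrt6)\sqrt\eta .\end{aligned}$$
The weights in the definition of $F^2$ sum to one, and $(2+\sqrt6)\,3^{1/4}<6$. Minkowski's inequality finishes the proof. $\square$

*Proof of Proposition 6.3.* We use at most $r(6L+2L^2)\le8L^3$ inequalities, and show that each fails with probability at most $1/\Gamma$.

(a) Fix a member $Z$ of the random family. The triple $(A,c,Z)$ is uniform over its possible values, and is determined by the pair $(A^Z,c)$. Given $A^Z$, the column $c$ is therefore uniform among the $h+1\ge d/L$ columns with $|Z|$ ones.

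For an input $M$, a transcript $\sigma$ and a column $c'$, let $\omega(M,\sigma,c')$ be the total query weight that the processors place in round $j$ on rows equal to $e_{c'}$, conditioned on $\sigma$. Then $\sum_{c'}\omega(M,\sigma,c')\le T$. Moreover $q_j(Z)=\omega(A^Z,\sigma_{j-1},c)$ whenever $R_{j-1}(Z)>0$. Thus
$$\mathbb E\big[R_{j-1}(Z)^2q_j(Z)\big]\le\mathbb E\sum_\sigma\mu_{A^Z}(\sigma)\,\omega(A^Z,\sigma,c)\le\frac T{h+1}\le\frac{LT}d .$$
Markov's inequality gives (a).

(b) Condition on $(A,c,\sigma_{j-1},Z)$, which determines the vectors $\Delta_s^Z$. The sibling $Z'$ is a uniform set of size $|Z|$ among at least $n/4$ remaining zero rows. Hence
$$\mathbb E\sum_{s<\ell}\|\Pi_{s,Z'}\Delta_s^Z\|^2\le\frac{4|Z|}n\cdot2\ell\,F_j(Z)^2\le\frac{16T|Z|}{N_jn}F_j(Z)^2 .$$
Apply Markov's inequality, and add the bounds for $Z$ and $Z'$.

(c) Condition on $(A,c,\sigma_{j-1})$, so that $F_j$ is a fixed function on sets. Given $Z_1,\dots,Z_m$, the set $Z_0$ is a uniformly random half of $Z_1$. Since $\theta_j(Z_0)+\theta_j(Z_0')=1$, the conditional expectation of $\theta_j(Z_0)$ is $1/2$, while the other factors are determined. By induction the product has expectation $2^{-m}$. Apply Markov's inequality.

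(d) Condition on $(A,c,\sigma_{j-1},Z)$ and write $R=R_{j-1}(Z)$. Let $u,v$ be the joint states on $A$ and $A^Z$ just before the measurements, with phases such that $\langle u,v\rangle\ge0$. Then $\tilde D_j(Z)=\|u-Rv\|^2$. An outcome with projector $E$ has probability $\|Eu\|^2$. If this is positive, the resulting value of $D_j(Z)$ satisfies
$$\|Eu\|^2D_j(Z)=\|Eu\|^2+R^2\|Ev\|^2-2R\,|\langle Eu,Ev\rangle|\le\|E(u-Rv)\|^2 .$$
Summing over outcomes shows that the conditional expectation of $D_j(Z)$ is at most $\tilde D_j(Z)$. Apply Markov's inequality. $\square$

*Proof of Proposition 6.4.* Write $N=N_j$ and $\zeta=T^2/(nd)$, and drop the index $j$ from $F,q,\chi,\theta$. Let $Z\in\mathcal Z$ have size $z$ with $\lambda'z\le1$. Then $\lambda z\le1$. Let $m\ge0$ be the largest integer with $2^m\lambda z\le1$. Since $\lambda\ge2^{-K}$, the successive parents $Z=Z_0,\dots,Z_m$ exist. Also $m\le L$ and $2^{-m}<2\lambda z$.

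*Initial states.* Let $W$ be one of $Z_0,\dots,Z_m,Z_0',\dots,Z_{m-1}'$. By hypothesis, $D_{j-1}(W)\le\lambda|W|/4\le1/4$. Therefore
$$\tfrac12\le R_{j-1}(W)\le\tfrac32,\qquad1-\Phi_{j-1}(W)\le D_{j-1}(W)\le\tfrac14 .$$
In particular, (a) gives $q(W)\le Q:=4\Gamma LT/d$. Let $f_1,\dots,f_N\in[0,1]$ be the initial overlaps of the groups on the inputs $A$ and $A^W$. Their product is $\Phi_{j-1}(W)$, so
$$\|\Delta_0^W\|^2=2\sum_g(1-f_g)\le2\ln\frac1{\Phi_{j-1}(W)}\le4D_{j-1}(W)\le\lambda|W| .$$

*One doubling.* For $i<m$ put
$$H_i=\sqrt{F(Z_i)^2+F(Z_i')^2},\qquad\gamma_i=\sqrt{2^{i+1}z\lambda},\qquad\phi_i=8\Gamma\sqrt{2^izL\zeta/N}.$$
By (b), $Q\,\chi(Z_i,Z_i')\le\phi_i^2H_i^2$. Lemma 6.2 gives
$$H_i\le F(Z_{i+1})+5\gamma_i+6\sqrt{\phi_iH_i}.$$
Now use $6\sqrt{\phi_iH_i}\le H_i/(L+1)+9(L+1)\phi_i$ and $F(Z_i)=\sqrt{\theta(Z_i)}\,H_i$. We obtain
$$F(Z_i)\le\Big(1+\frac1L\Big)\sqrt{\theta(Z_i)}\,\Big(F(Z_{i+1})+\sqrt{2^{i+1}z}\;\xi\Big), \tag{5}$$
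where $\xi=5\sqrt\lambda+102\,\Gamma L^{3/2}\sqrt{\zeta/N}$.

*All doublings.* Iterate (5), and bound each product $\theta(Z_0)\cdots\theta(Z_i)$ by $\Gamma2^{-(i+1)}$ using (c). Since $(1+1/L)^m\le3$ and $F(Z_m)\le2\sqrt N$,
$$F(Z)\le3\sqrt\Gamma\Big(2\sqrt{2^{-m}N}+L\sqrt z\,\xi\Big)\le306\,\Gamma^{3/2}L^{5/2}\sqrt z\,\Big(\sqrt{N\lambda}+\sqrt{\zeta/N}\Big).$$

*Measurement.* Let $\tilde f_g\in[0,1]$ be the absolute values of the final overlaps of the groups on $A$ and $A^Z$. Then
$$1-\tilde\Phi_j(Z)=1-\prod_g\tilde f_g\le\sum_g(1-\tilde f_g)\le\tfrac12\|\Delta_\ell^Z\|^2\le F(Z)^2 .$$
Hence $\tilde D_j(Z)\le\lambda z/4+3F(Z)^2$. By (d),
$$D_j(Z)\le6\cdot10^5\,\Gamma^4L^5\,z\,\Big(N\lambda+\frac\zeta N\Big)\le\frac{\lambda'z}4 .\qquad\square$$
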